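# EXACT FIT OF DIRECTIONALLY MONOTONE LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A location estimator based on $n\ge3$ observations in $\mathbf R^d$ $(d\ge2)$ is said to fit a subspace if it lies in every translate of the subspace that contains all but at most one observation. It is shown that a directionally monotone estimator can fit all members of a family of subspaces if and only if they are coordinate subspaces of one orthonormal basis. No continuity, symmetry or equivariance is assumed. For measurable directionally monotone estimators that are translation and scale equivariant, the worst-case two-sided tail exponent in each direction is identified. Whatever the breakdown point, it is at most one except on at most $d$ orthogonal axes. Finally, let $n$ be odd. A directionally monotone, translation and scale equivariant estimator that has the best breakdown point at every sample and fits $d$ distinct hyperplanes is shown to be a coordinatewise median. In the plane one fitted line suffices.

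*AMS subject classification.* Primary 62H12, 62F35; Secondary 47H05.

*Key words and phrases.* Multivariate location estimators, monotonicity, exact fit, breakdown point, tail behavior, coordinatewise median.

## 1. Introduction

Let $x=(x_1,\dots,x_n)$ be a sample in $\mathbf R^d$. A location estimator is here any map $T:(\mathbf R^d)^n\to\mathbf R^d$. It is *translation equivariant* if $T(x+b)=T(x)+b$ for $b\in\mathbf R^d$, *scale equivariant* if $T(cx)=cT(x)$ for $c>0$, and *orthogonally equivariant* if $T(Ax)=AT(x)$ for orthogonal $A$. These properties are assumed only where stated.

The *replacement breakdown point* $\mathrm{RBP}(T,x)$ of Donoho and Huber (1983) is the least fraction of the points of $x$ whose replacement can make $T$ arbitrarily large. For translation equivariant $T$ it is at most $\lfloor(n+1)/2\rfloor/n$ (Lopuhaä and Rousseeuw (1991)).

In $\mathbf R^1$, monotonicity turns a breakdown point into much more precise information. A monotone, translation and scale equivariant estimator with breakdown point $m/n$ lies between the $m$th smallest and the $m$th largest observation. This gives the tail bounds of He, *et al.* (1990) and the characterization of the median by Bassett (1991). Zuo (2000) introduced a multivariate notion of monotonicity and obtained, under the same equivariance and breakdown conditions,

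$$u'x_{(u,m)}\le u'T(x)\le u'x_{(u,n-m+1)}\quad\text{for all }x\tag{1.1}$$

in every direction $u$. Here $u'x_{(u,i)}$ is the $i$th smallest of $u'x_1,\dots,u'x_n$. Without scale equivariance he obtained (1.1) up to an additive constant. His bounds linking breakdown point and tail behavior rest on these inequalities.

For $d\ge2$, Zuo's notion admits only affine functions of the data (Remark 2.1). He also discussed the weaker *directional monotonicity* of Ghosh and Sengupta (1999). This weaker notion is satisfied by estimators with the best breakdown point, such as the coordinatewise median and its average over all rotations. One is led to ask: *in which directions can a directionally monotone estimator satisfy (1.1)?* For $m=2$ the requirement is only that one outlier should not pull $u'T$ outside the range of the other projections, which looks mild when $n$ is large.

It turns out that for every $n\ge3$ these directions lie on mutually orthogonal axes. More generally, all subspaces on which such an estimator has an exact fit against one outlier are coordinate subspaces of one orthonormal basis.

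The closest earlier results appear to be in social choice. Kim and Roush (1984) showed that continuous, anonymous, strategyproof rules in the plane are generalized coordinatewise medians. Jia (2026) proved in every dimension that anonymous, unanimous, translation equivariant, strategyproof rules with bounded individual influence are coordinatewise order statistics in one orthonormal basis. Strategyproofness implies directional monotonicity but is far stronger: it excludes even the mean. Our theorem assumes exact fit, which for those authors is a consequence, and needs none of their hypotheses beyond this monotonicity. It covers estimators that are not coordinatewise (Example 2.3). The proof studies the joint effect of several distant outliers.

Section 2 contains definitions and examples. Section 3 proves the characterization of fitted subspaces and a version for approximate fit. Section 4 shows that, under translation and scale equivariance, worst-case tail behavior is governed by exact fit rather than by the breakdown point. Section 5 gives a multivariate form of Bassett's theorem for odd $n$. From now on $d\ge2$ and $n\ge3$.

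## 2. Directional Monotonicity and Exact Fit

We use the notion of Ghosh and Sengupta (1999) in the form given in Remark 2.1 of Zuo (2000).

DEFINITION 2.1. An estimator $T$ is *directionally monotone* if, for every sample $x$ and unit vector $u$,

$$u'T(x_1,\dots,x_n)\le u'T(x_1+c_1u,\dots,x_n+c_nu)\quad\text{whenever all }c_i\ge0 .$$

Observations can be moved one at a time. So the definition says exactly that $T$, as a function $g$ of any one observation, is a *monotone map*:

$$(g(y)-g(y^*))'(y-y^*)\ge0\quad\text{for all }y,y^* .$$

We often use the following consequence. For a monotone map $g$ and a unit vector $e$,

$$g(y)-g(y^*)\in\mathbf Re\ \text{ and }\ e'y<e'y^*\quad\Longrightarrow\quad e'g(y)\le e'g(y^*).\tag{2.1}$$

REMARK 2.1. (i) Definition 2.1 of Zuo (2000) requires $u'T(x)\le u'T(x^*)$ whenever $u'x_i\le u'x_i^*$ for all $i$. Moving one observation by $v$ then moves $T$ by a nonnegative multiple of $v$. For $d\ge2$ this forces $T(x)=\sum\alpha_ix_i+b$; see Steps 2 and 3 in the proof of Theorem 1 of Boudou, *et al.* (2026). This fact is not used below.

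(ii) Strategyproofness means that $\|y-g(y)\|\le\|y-g(y^*)\|$ for all $y,y^*$, with $g$ as above. Squaring, interchanging $y$ and $y^*$, and adding shows that $g$ is monotone. □

The next definition is a form of the classical exact fit property; see Rousseeuw and Leroy (1987).

DEFINITION 2.2. An estimator $T$ *fits* a linear subspace $V$ *against $k$ outliers* if, for every $b$, we have $T(x)\in b+V$ whenever at least $n-k$ observations lie in $b+V$. When $k=1$ we simply say that $T$ *fits* $V$.

An intersection of fitted subspaces is fitted. The first lemma is the usual univariate argument, as in Bassett (1991).

LEMMA 2.1. *A directionally monotone $T$ satisfies (1.1) for a given $u$ if and only if it fits $u^\perp$ against $m-1$ outliers.*

PROOF. Suppose that $T$ has this fit, and put $c=u'x_{(u,n-m+1)}$. Push the $n-m+1$ observations with the smallest projections along $u$ until their projections equal $c$. Then $u'T$ does not decrease, and it ends at $c$. The lower bound is symmetric. Conversely, if $n-m+1$ projections equal $c$, then $u'x_{(u,m)}\ge c\ge u'x_{(u,n-m+1)}$, and (1.1) gives $u'T=c$. □

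Write $P_E$ for the orthogonal projection onto a subspace $E$. For samples in $E$ put $T_E(x)=P_ET(x)$.

LEMMA 2.2. *If $T$ is directionally monotone, so is $T_E$. If $T$ fits $V$ and $P_EV\subset V$, then $T_E$ fits $V\cap E$.*

PROOF. We have $u'T_E=u'T$ for $u\in E$, and $P_E(b+V)=b+(V\cap E)$ for $b\in E$. □

EXAMPLE 2.1. Apply a nondecreasing univariate estimator to each coordinate in an orthonormal basis. The result is directionally monotone, because a move along $u$ changes the $j$th coordinate of $T$ by zero or by an amount with the sign of $u_j$. In particular the coordinatewise median is directionally monotone. It fits every *coordinate subspace*, that is, every span of basis vectors, against $\lfloor(n-1)/2\rfloor$ outliers. □

EXAMPLE 2.2. The *orthomedian* of Grübel (1996) is the average of the coordinatewise median over all orthonormal bases. Averaging preserves Definition 2.1, so it is directionally monotone. It is translation, scale and orthogonally equivariant. It also has the best breakdown point at every sample: if fewer than $n/2$ points are replaced, each projected median is bounded by the largest norm of an original point. □

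EXAMPLE 2.3. Let $n\ge4$. In each coordinate take the middle one of three numbers: the mean, the second smallest value and the second largest value. This estimator is directionally monotone and fits every coordinate subspace. It equals the mean on a nonempty open set $U$ of samples that have no ties in any coordinate.

Now add any smooth $\mathbf R^d$-valued function with compact support in $U$ and Lipschitz constant at most $1/n$. The fits are unaffected. Also $u'T$ remains locally nondecreasing, hence nondecreasing, as one observation moves along $u$. So a directionally monotone estimator can fit every coordinate subspace without being coordinatewise. □

## 3. Subspaces Fitted by Directionally Monotone Estimators

The main result is that no family of subspaces can be fitted beyond those in Example 2.1.

THEOREM 3.1. *For a family $\mathcal V$ of linear subspaces of $\mathbf R^d$, the following are equivalent.*

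(i) *Some directionally monotone estimator fits every $V\in\mathcal V$.*

(ii) *The members of $\mathcal V$ are coordinate subspaces of one orthonormal basis.*

(iii) *Some directionally monotone estimator fits every $V\in\mathcal V$ against $\lfloor(n-1)/2\rfloor$ outliers.*

We first examine the set of values that several outliers can produce together.

3.1 *Distant outliers.* The first lemma is a standard fact about monotone maps.

LEMMA 3.1. *Let $w$ be a unit vector and $b\in\mathbf R^d$. If $g$ is a bounded monotone map on $\mathbf R^d$, then*

$$w'g(y)\le\liminf_{R\to\infty}w'g(b+Rw)\quad\text{for every }y .$$

*Consequently, if $F(y_1,\dots,y_k)$ is monotone and bounded in each argument when the others are fixed, then $\sup w'F$ is unchanged when all $y_j$ are restricted to the line $b+\mathbf Rw$.*

PROOF. Divide $(g(b+Rw)-g(y))'(b+Rw-y)\ge0$ by $R$ and let $R\to\infty$. For the second statement, move the arguments onto the line one at a time, with an arbitrarily small loss in $w'F$ at each step. □

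LEMMA 3.2. *Let $T$ be directionally monotone, and bounded in each observation when the others are fixed. Suppose that $T$ fits $\{0\}$ against $k$ outliers and fits $\mathbf Re$ against $j$ outliers, where $\|e\|=1$. Let $z_1,\dots,z_{n-k}$ be any $n-k$ of the observations in a sample $x$. If all but at most $j$ of the $z_i$ lie on a line $L$ parallel to $e$, then $e'T(x)\le\max_ie'z_i$.*

PROOF. By Lemma 3.1 we may assume that the other $k$ observations lie on $L$. Take $q\in L$ with $e'q>\max_ie'z_i$, and replace the $z_i$ by $q$ one at a time. At every stage at most $j$ observations are off $L$, so $T$ stays on $L$. By (2.1), $e'T$ does not decrease. At the end $T=q$. Hence $e'T(x)\le e'q$, and we let $e'q$ decrease to $\max_ie'z_i$. □

We now send the outliers to infinity. Let $\mathrm{Lim}$ denote the limit along a fixed free ultrafilter on the positive integers. This is a linear operation that assigns to each bounded sequence one of its limit points.

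Let $F:(\mathbf R^2)^k\to\mathbf R^2$ be bounded, and monotone in each argument. Let $K$ be the closed convex hull of its range. For unit vectors $w_1,\dots,w_k$ define

$$G(w_1,\dots,w_k)=\mathrm{Lim}_{R_k}\cdots\mathrm{Lim}_{R_1}F(R_1w_1,\dots,R_kw_k)\in K .\tag{3.1}$$

This function has two properties. First, for any unit vector $v$ in the $j$th place,

$$w_j'G(w_1,\dots,w_j,\dots,w_k)\ge w_j'G(w_1,\dots,v,\dots,w_k).\tag{3.2}$$

Second, for every unit vector $w$,

$$w'G(w,\dots,w)=\max_{q\in K}w'q .\tag{3.3}$$

To prove them, let $F^{[j]}$ be the function obtained after the first $j$ limits. It is bounded, and monotone in each remaining argument. Lemma 3.1 gives

$$w_j'F^{[j-1]}(w_1,\dots,w_{j-1};y_j,y_{j+1},\dots)\le w_j'F^{[j]}(w_1,\dots,w_j;y_{j+1},\dots).$$

Putting $y_j=R_jv$ and taking the remaining limits gives (3.2). Taking all $w_j=w$ and chaining the inequalities over $j$ gives (3.3).

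The next lemma is the key step. A fit against a single outlier determines the shape of the set that many outliers can reach.

LEMMA 3.3. *Let $F=(F_1,F_2):(\mathbf R^2)^k\to\mathbf R^2$ be bounded, and monotone in each argument. Suppose that $F_2=0$ whenever at least $k-1$ arguments lie on the horizontal axis. Then*

$$K=[\inf F_1,\sup F_1]\times[\inf F_2,\sup F_2].$$

PROOF. The hypotheses are preserved when the arguments and the value are reflected together in a coordinate axis. So it suffices to show that $(\sup F_1,\sup F_2)\in K$. Put $w(\theta)=(\cos\theta,\sin\theta)$, and regard $G$ as a function of angles $\theta_1,\dots,\theta_k$.

*Step 1.* Fix $j$ and $0<\phi<\psi<\pi/2$. Consider

$$D=G|_{\theta_j=\psi}-G|_{\theta_j=\phi}$$

as a function of the other angles. We claim that $D=0$ whenever these angles all lie in $[0,\phi)\cup(\psi,\pi]$.

By (3.2), $w(\psi)'D\ge0\ge w(\phi)'D$. So each value of $D$ is perpendicular to $w(\chi)$ for some $\chi\in[\phi,\psi]$, and then $|w(\theta)'D|=\|D\|\,|\sin(\theta-\chi)|$ for every $\theta$. Hence for each compact interval $I\subset[0,\phi)\cup(\psi,\pi]$ there is a constant $C_I$ such that all values of $D$ satisfy

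$$\|D\|\le C_I\,|w(\theta)'D|,\qquad\theta\in I.\tag{3.4}$$

Suppose first that each of the other angles is $0$ or $\pi$. By hypothesis $D$ is then horizontal. Since it is perpendicular to $w(\chi)$ and $\cos\chi>0$, it is zero.

Next let one angle $\theta_i=\theta$, $i\ne j$, vary while the rest stay fixed. Let $g(\theta)$ be either of the two terms in $D$. By (3.2) in the $i$th place,

$$h(\theta):=w(\theta)'g(\theta)=\max_\vartheta w(\theta)'g(\vartheta),$$

so $h$ is Lipschitz. The function $\vartheta\mapsto h(\vartheta)-w(\vartheta)'g(\theta)$ has a minimum at $\vartheta=\theta$. Thus $\dot h(\theta)=\dot w(\theta)'g(\theta)$ wherever the derivative $\dot h$ exists.

Subtracting the two cases, we see that $\delta(\theta)=w(\theta)'D(\theta)$ is Lipschitz. By (3.4),

$$|\dot\delta(\theta)|\le\|D(\theta)\|\le C_I|\delta(\theta)|\quad\text{for almost all }\theta\in I .$$

If $D$ vanishes at one point of $I$, Gronwall's inequality gives $\delta=0$ on $I$. Then (3.4) gives $D=0$ at every point of $I$. Starting from the angles $0$ and $\pi$, and moving the angles to their required values one at a time, proves the claim.

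*Step 2.* By Step 1, $G$ is constant on every coordinate box contained in the open convex set

$$\Delta=\{0<\theta_1<\dots<\theta_k<\pi/2\}.$$

Hence $G$ has a constant value $p\in K$ on $\Delta$.

Let $\alpha\in\{0,\pi/2\}$. Start from a point of $\Delta$ and change the angles to $\alpha$ one at a time. By (3.2), the $j$th increment of $G$ has a nonpositive inner product with $w(\theta_j)$. Therefore

$$w(\alpha)'G(\alpha,\dots,\alpha)\le w(\alpha)'p+\mathrm{diam}(K)\sum_j|\theta_j-\alpha| .$$

The sum can be made arbitrarily small within $\Delta$. By (3.3), $p$ maximizes $w(\alpha)'q$ over $q\in K$. The two choices of $\alpha$ give $p=(\sup F_1,\sup F_2)$. □

3.2 *Characterization of the fitted subspaces.* We begin in the plane.

LEMMA 3.4. *Let $e,f$ be unit vectors in $\mathbf R^2$ with $c=e'f\in(0,1)$. No directionally monotone estimator fits both $\mathbf Re$ and $\mathbf Rf$.*

PROOF. Suppose that $T$ does. Apply Lemma 2.1 with $m=2$ to the normals of the two lines. It shows that $T$ is bounded in each observation when the others are fixed.

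The estimator fits $\{0\}=\mathbf Re\cap\mathbf Rf$. Let $k\ge1$ be the largest number of outliers against which it fits $\{0\}$. Then $k<n/2$, since otherwise one sample could contain $n-k$ copies of each of two different points. We obtain a contradiction by showing that $T$ fits $\{0\}$ against $k+1$ outliers.

The hypotheses are unaffected by a change of origin or a relabeling of the observations. It therefore suffices to prove that

$$F^z(y_1,\dots,y_k):=T(0,\dots,0,z,y_1,\dots,y_k)$$

vanishes for all $z$ and $y$. Lemma 3.2, with $j=1$ and the directions $\pm e,\pm f$, shows that $F^z$ is bounded for each $z$.

For $v\in\{e,f\}$ put $\Phi_v(z)=\sup_yv'F^z(y)$. By Lemma 3.1 this supremum may be taken over $y_1,\dots,y_k\in\mathbf Rv$. For such $y$, the value $F^z(y)$ lies on $\mathbf Rv$ for every $z$. So (2.1) gives

$$v'z<v'z^*\quad\Longrightarrow\quad\Phi_v(z)\le\Phi_v(z^*).\tag{3.5}$$

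Fix $s>0$. Choose orthonormal coordinates in which $e=(1,0)$ and $f$ lies in the open first quadrant. If $k-1$ arguments of $F^{se}$ lie on $\mathbf Re$, then $n-1$ observations do. Thus Lemma 3.3 applies to $F^{se}$, and its set $K$ is a rectangle. The upper right corner $p$ satisfies

$$e'p=\Phi_e(se),\qquad f'p=\Phi_f(se).$$

This corner is the only maximizer of $f'q$ over $q\in K$, so $p=G(f,\dots,f)$ by (3.3). But $F^{se}(R_1f,\dots,R_kf)\in\mathbf Rf$, because $se$ is the only observation off that line. Hence $p\in\mathbf Rf$, and $e'p=c\,f'p$. Using (3.5) we obtain

$$\Phi_e(se)=c\,\Phi_f(se)\le c\,\Phi_f(sf).$$

Interchanging $e$ and $f$ gives $\Phi_f(sf)\le c\,\Phi_e(se)$. Since $0<c<1$, both $\Phi_e(se)$ and $\Phi_f(sf)$ are nonpositive.

This holds for all $s>0$. By (3.5), $e'F^z\le0$ and $f'F^z\le0$ for every $z$. The same argument for the pair $-e,-f$ gives the reverse inequalities. Thus $F^z=0$. □

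PROOF OF THEOREM 3.1. Example 2.1 shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i), with estimator $T$. Commuting symmetric matrices have a common orthonormal eigenbasis. So it suffices to show that $P_V$ and $P_W$ commute for all $V,W\in\mathcal V$.

Suppose that they do not. The restriction of $P_VP_W$ to $V$ is symmetric, and a unit eigenvector $e$ has eigenvalue $\|P_We\|^2$. If all eigenvalues were $0$ or $1$, then $V$ would have a basis of vectors each lying in $W^\perp$ or in $W$. It would then be invariant under $P_W$, and the projections would commute. Hence there is a unit vector $e\in V$ with $P_VP_We=c^2e$ and $0<c<1$.

Put $f=P_We/c$. Then

$$\|f\|=1,\qquad e'f=c,\qquad P_We=cf,\qquad P_Vf=ce.$$

The plane $E$ spanned by $e$ and $f$ is invariant under $P_V$ and $P_W$, so $P_E$ commutes with both. It follows that

$$P_EV=V\cap E=\mathbf Re,\qquad P_EW=W\cap E=\mathbf Rf .\tag{3.6}$$

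By Lemma 2.2, $T_E$ is directionally monotone and fits both lines. This contradicts Lemma 3.4. □

Allowing a small error in the fit does not remove the obstruction.

THEOREM 3.2. *Suppose that $P_V$ and $P_W$ do not commute. There is a constant $\gamma=\gamma(n,V,W)>0$ with the following property. For every directionally monotone $T$ and every $M\ge0$, there are a translate $A$ of $V$ or of $W$, and a sample $x$ with at least $n-1$ observations in $A$, such that*

$$\mathrm{dist}(T(x),A)>M+\gamma\,\mathrm{diam}(x).$$

PROOF. Otherwise, for each positive integer $l$ there are a directionally monotone $T_l$ and a constant $M_l$ such that

$$\mathrm{dist}(T_l(x),A)\le M_l+\mathrm{diam}(x)/l$$

for all such $A$ and $x$. Replacing $T_l(x)$ by $T_l(\rho_lx)/\rho_l$ with $\rho_l$ large, we may take $M_l\le1/l$. By (3.6), the planar estimators $S_l=(T_l)_E$ obey the same bound for lines in $E$ parallel to $e$ or $f$.

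Fix a sample $x$ in $E$, and let $u\in E$ be one of the four unit normals to $e$ and $f$. Push all observations along $u$ up to the level $\max_iu'x_i$, obtaining a sample $x^*$. Then

$$u'S_l(x)\le u'S_l(x^*)\le\max_iu'x_i+1+\mathrm{diam}(x^*).$$

So the sequence $S_l(x)$ is bounded. The estimator $\mathrm{Lim}_lS_l$ is directionally monotone and fits $\mathbf Re$ and $\mathbf Rf$, contrary to Lemma 3.4. □

REMARK 3.1. (i) The projections onto $u^\perp$ and $v^\perp$ commute only when $u$ and $v$ are parallel or orthogonal. So a directionally monotone estimator satisfies (1.1) with $m\ge2$, even up to an additive constant, on at most $d$ axes, and these are mutually orthogonal. This answers the question of Section 1.

(ii) A directionally monotone estimator fits at most $2^d$ subspaces. If it is orthogonally equivariant, it therefore fits none of dimension $1,\dots,d-1$.

(iii) The proof of Theorem 3.2 gives no explicit value of $\gamma$. □

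Exact fit concerns degenerate samples. The next section shows that its failure has consequences for continuous populations.

## 4. Tail Behavior of Directionally Monotone Estimators

Let $X_1,\dots,X_n$ be independent copies of $X$, with location parameter $0$. Extending a criterion of Jurečková (1981), Zuo (2000) measured tail performance by the behavior of

$$B(T;u,a)=\frac{-\ln P(u'T(X_1,\dots,X_n)>a)}{-\ln P(u'X>a)}\quad\text{as }a\to\infty .$$

Large values are desirable. His Theorem 4.2 gives the asymptotic lower bound $m$ in every direction for translation and scale equivariant estimators that are monotone in his sense and have breakdown point $m/n$. We consider the worse of the two tails,

$$B^*(T;u,a)=\min\{B(T;u,a),\,B(T;-u,a)\}.$$

Since $T$ need not be continuous, we use the following substitute for continuity.

LEMMA 4.1. *Let $T$ be directionally monotone, $\|u\|=1$ and $u'T(x^0)>\tau$. There is an $\eta>0$ such that $u'T(x)>\tau$ whenever, for some $\delta\in(0,1]$ and all $i$,*

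$$x_i=x_i^0+t_iu+w_i,\qquad t_i\ge\delta,\quad w_i\perp u,\quad\|w_i\|\le\eta\delta .$$

PROOF. We recall why monotone maps are locally bounded. Let $g$ be monotone, $\|y\|\le r$ and $R=2r\sqrt d$. Among the $2d$ points on the coordinate axes at distance $R$ from $0$, there is a $v$ with $v'g(y)\ge2r\|g(y)\|$. Then

$$r\|g(y)\|\le(v-y)'g(y)\le(v-y)'g(v)\le(R+r)\|g(v)\| .$$

Applying this to each observation in turn shows that $T$ is bounded on bounded sets.

Let $C$ bound $\|T(x)\|$ when all $\|x_i-x_i^0\|\le2$. Choose $\eta\in(0,1]$ with $2nC\eta<u'T(x^0)-\tau$. Move the observations one at a time by $\delta u+w_i$. By monotonicity, each move lowers $u'T$ by at most $2C\eta$. The remaining moves are along $u$ and do not lower $u'T$. □

For a translation and scale equivariant $T$, define

$$m(u)=\min\big\{\#\{i:u'x_i\ne0\}\ :\ u'T(x)\ne0\big\}.$$

This is the least number of outliers that can destroy the fit to $u^\perp$. It is well defined because $T(u,\dots,u)=u$, and it may be zero.

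THEOREM 4.1. *Let $T$ be Borel measurable, directionally monotone, and translation and scale equivariant. Let $u$ be a unit vector.*

(i) *If $u'X$ is unbounded above and below, then $\liminf_{a\to\infty}B^*(T;u,a)\ge m(u)$.*

(ii) *Let $X=\xi u+W$, where $\xi$ is symmetric, $\ln|\xi|$ is standard normal, and $W$ is an independent standard spherical Cauchy vector in $u^\perp$. Then $\lim_{a\to\infty}B^*(T;u,a)=m(u)$.*

(iii) *We have $m(u)\le1$ except on at most $d$ mutually orthogonal axes. If $T$ is also orthogonally equivariant, then $m(u)=1$ for every $u$.*

PROOF. Write $m=m(u)=m(-u)$.

(i) We may assume $m\ge1$. By translation equivariance, $T$ fits $u^\perp$ against $m-1$ outliers. Lemma 2.1 then gives

$$P(u'T>a)\le\binom nmP(u'X>a)^m,$$

and likewise for $-u$. Take logarithms and let $a\to\infty$.

(ii) After rescaling, and replacing $u$ by $-u$ if necessary, there is a sample $x^0$ with exactly $m$ observations off $u^\perp$ and $u'T(x^0)>1$. Take $\eta$ from Lemma 4.1 with $\tau=1$.

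For $a\ge1$, apply that lemma to the sample $(X_i/a)$ with $\delta=1/a$. By scale equivariance, $u'T(X_1,\dots,X_n)>a$ whenever

$$\xi_i\ge a\,u'x_i^0+1\quad\text{and}\quad\|W_i-aP_{u^\perp}x_i^0\|\le\eta\quad\text{for all }i .$$

The density of $W$ is proportional to $(1+\|w\|^2)^{-d/2}$. For $n-m$ of the indices, the condition on $\xi_i$ is just $\xi_i\ge1$. Hence there are constants $C_1,C_2>0$ such that

$$P(u'T>a)\ge C_1\,a^{-nd}\,P(\xi>C_2a)^m,\qquad a\ge1 .$$

For every fixed $C>0$ we have $-\ln P(\xi>Ca)\sim(\ln a)^2/2$. Thus $\limsup_{a\to\infty}B(T;u,a)\le m$. Together with (i), this proves (ii).

(iii) If $m(u)\ge2$, then $T$ fits $u^\perp$, so the first statement follows from Theorem 3.1. Under orthogonal equivariance $m(u)$ is constant, hence at most $1$. A sample contained in $u^\perp$ is fixed by reflection in $u^\perp$, and so is its estimate. Hence $m(u)\ge1$. □

EXAMPLE 4.1. The orthomedian has the best breakdown point. Yet by Theorem 4.1 its worst-case tail exponent is $1$ in every direction, the same as that of the mean. The coordinatewise median has worst-case exponent $\lfloor(n+1)/2\rfloor$ on its $d$ axes, so the number of exceptions in (iii) is sharp. □

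REMARK 4.1. Monotonicity is responsible for this loss. A halfspace median has halfspace depth at least $\lceil n/(d+1)\rceil$; see Donoho and Gasko (1992). It therefore satisfies (1.1) with this $m$ in all directions, and has correspondingly light tails (Zuo (2003)).

In contrast, any directionally monotone $T$ fails to fit some hyperplane. So there are $u$, $c$, $\delta\in(0,1]$ and a sample $x^0$ with $n-1$ projections $u'x_i^0$ equal to $c$ and $u'T(x^0)>c+2\delta$. Lemma 4.1, with $\tau=c+2\delta$ and $\delta<t_i<2\delta$, gives a nonempty open set of samples on which $T$ lies outside the convex hull of $n-1$ observations. In particular, no selection of halfspace medians is directionally monotone for any $n\ge d+2$. Zuo (2000, Theorem 5.2 and Remark 5.1) used a sample of four points in the plane. □

## 5. Exact Fit, Equivariance and High Breakdown Points

Bassett (1991) characterized the univariate median by monotonicity, equivariance and a 50% breakdown point. Examples 2.1 and 2.2 show that these properties do not single out the coordinatewise medians in $\mathbf R^d$. For odd $n$, adding exact fit against one outlier does.

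THEOREM 5.1. *Let $n=2k+1$. Let $T$ be directionally monotone and translation and scale equivariant, with $\mathrm{RBP}(T,x)=(k+1)/n$ for every $x$.*

(i) *If $T$ fits a line $\mathbf Re$, where $\|e\|=1$, then $e'T(x)=\mathrm{Med}\{e'x_1,\dots,e'x_n\}$ for every $x$.*

(ii) *The estimator $T$ fits $d$ distinct subspaces of dimension $d-1$ if and only if it is the coordinatewise median in some orthonormal basis. For $d=2$, fitting one line is enough.*

PROOF. Write samples as $(z,y)$, with $z=(z_1,\dots,z_{k+1})$ and $y=(y_1,\dots,y_k)$. The argument applies to every such division of the labels.

The breakdown condition says that $T(z,y)$ is bounded in $y$ for each $z$. Since $T(0,cy)=cT(0,y)$ for all $c>0$, we have $T(0,y)=0$. By translation equivariance, $T$ fits $\{0\}$ against $k$ outliers. Assume now that $T$ fits $\mathbf Re$. We first show that it does so against $k$ outliers.

*Step 1: the plane.* Let $d=2$, $e=(1,0)$ and $z_i=(s_i,t_i)$. Let $K(z)$ be the closed convex hull of the range of $T(z,\cdot)$. Let $Q(z)=(Q_1(z),Q_2(z))$ be the highest of its rightmost points. Clearly $Q(z+b)=Q(z)+b$.

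The map $Q$ is monotone in each $z_i$. To see this, form $G^z$ from $T(z,\cdot)$ as in (3.1), and put

$$q(z,\theta)=G^z(w(\theta),\dots,w(\theta)),\qquad0<\theta<\pi/2.$$

As a pointwise limit, $q(\cdot,\theta)$ is monotone in each $z_i$. By (3.3),

$$(q_1-Q_1)\cos\theta+(q_2-Q_2)\sin\theta\ge0 .$$

Since $q_1\le Q_1$, this gives $q_2\ge Q_2$, and also $q_1\to Q_1$ as $\theta\downarrow0$. By compactness of $K(z)$, $q(z,\theta)\to Q(z)$. So $Q$ inherits the monotonicity.

Next,

$$Q_1(z)=\max_is_i\quad\text{if at most one }t_i\text{ is nonzero.}\tag{5.1}$$

The upper bound is Lemma 3.2 with $j=1$. For the lower bound, take every $y_j$ equal to $z_i$, which shows that $z_i\in K(z)$.

Now let all $t_i=0$, and put $\sigma=\max_is_i$. Fix $i$. For $\epsilon\ge0$, let $z^\epsilon$ be $z$ with $z_i$ replaced by $(\sigma,\epsilon)$. For $\epsilon>0$,

$$Q_2(z)\le Q_2(z^\epsilon)\le Q_2\big(z^0+(0,\epsilon)\big)=Q_2(z^0)+\epsilon .$$

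The first inequality follows from (2.1) in the vertical direction, because $Q_1(z^\epsilon)=Q_1(z)$ by (5.1). The second follows by raising the other $k$ points by $\epsilon$.

Thus $Q_2$ does not decrease when one point is moved to $(\sigma,0)$. When all $k+1$ points have been moved there, $K$ consists of that point alone. Hence $Q_2(z)\le0$.

By Lemma 3.3, $K(z)$ is a rectangle with horizontal and vertical sides. Therefore the second coordinate of $T(z,y)$ is at most $Q_2(z)\le0$ for all $y$. Applying the argument to the estimator reflected in the horizontal axis gives the reverse inequality. With translation equivariance, this shows that $T$ fits $\mathbf Re$ against $k$ outliers.

*Step 2: any dimension.* Let $v$ be a unit vector perpendicular to $e$, and let $E$ be the span of $e$ and $v$. The estimator $T_E$ is translation and scale equivariant, and bounded when any $k$ observations vary. By Lemma 2.2 it is directionally monotone and fits $\mathbf Re$.

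Step 1 therefore gives $v'T(z,y)=0$ when all $z_i\in\mathbf Re$ and all $y_j\in\mathbf Rv$. By Lemma 3.1, $v'T(z,y)\le0$ for these $z$ and arbitrary $y$. This holds for every unit $v\perp e$, so $T(z,y)\in\mathbf Re$. Thus $T$ fits $\mathbf Re$ against $k$ outliers.

*Step 3: the median.* Apply Lemma 3.2 with $j=k$ to the $k+1$ observations with the smallest projections on $e$. Take for $L$ the line parallel to $e$ through any one of them. This gives $e'T(x)\le\mathrm{Med}\{e'x_i\}$. The same argument for $-e$ completes (i).

For (ii), suppose that $T$ fits $d$ distinct subspaces of dimension $d-1$. By Theorem 3.1 their unit normals form an orthonormal basis. Each axis of this basis is an intersection of $d-1$ of the subspaces, so it is fitted, and (i) applies to it. The converse is Example 2.1.

Finally, let $d=2$ and let $T$ fit one line. Part (i) identifies the coordinate along the line. Step 1 and Lemma 2.1, with $m=k+1$, show that the perpendicular coordinate is also a median. □

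REMARK 5.1. The orthomedian shows that the fit condition cannot be omitted. For odd $n\ge5$, the unperturbed estimator of Example 2.3 shows that the breakdown condition cannot be omitted. Truncating each coordinate of that estimator to within distance $1$ of the corresponding median restores the best breakdown point and keeps the fits. So scale equivariance is also needed. We have not determined the corresponding class of estimators for even $n$. □

## References

BASSETT, G. W. (1991). Equivariant, monotonic, 50% breakdown estimators. *Amer. Statist.* **45** 135–137.

BOUDOU, T., LE BARS, B., GUPTA, N. AND BELLET, A. (2026). Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.

DONOHO, D. L. AND GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

DONOHO, D. L. AND HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* (P. J. Bickel, K. A. Doksum and J. L. Hodges, Jr., eds.) 157–184. Wadsworth, Belmont, CA.

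GHOSH, S. K. AND SENGUPTA, D. (1999). On multivariate monotonic measures of location with high breakdown point. *Sankhyā* A **61** 362–380.

GRÜBEL, R. (1996). Orthogonalization of multivariate location estimators: the orthomedian. *Ann. Statist.* **24** 1457–1473.

HE, X., JUREČKOVÁ, J., KOENKER, R. AND PORTNOY, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

JIA, J. (2026). Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394.

JUREČKOVÁ, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9** 578–585.

KIM, K. H. AND ROUSH, F. W. (1984). Nonmanipulability in two dimensions. *Math. Social Sci.* **8** 29–43.

LOPUHAÄ, H. P. AND ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

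ROUSSEEUW, P. J. AND LEROY, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

ZUO, Y. (2000). Multivariate monotone location estimators. *Sankhyā* A **62**, Pt. 2.

– – – – (2003). Finite sample tail behavior of multivariate location estimators. *J. Multiv. Analysis* **85** 91–105.
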